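\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\op}[1]{\textnormal{\textsc{#1}}}

\title{A Parallel Priority Queue with Constant-Work Updates\\ and Constant-Depth Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dijkstra's algorithm alternates between extracting a minimum and decreasing a batch of priorities.
The parallel bucket heap of Berney, Iacono, Karsin and Sitchinava handles $n$ elements and batches of size at most $d$ in $O(1+\log d)$ amortized depth and $O(d\log\frac nd)$ amortized work per operation.

We give a deterministic CREW PRAM priority queue for elements whose identifiers can index a table, as vertex numbers can.
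It updates any $k$ elements in $O(1+\log k)$ depth and $O(k)$ work, and it extracts the minimum or deletes an element in $O(1)$ depth and $O(\log n)$ work.
These bounds are amortized. If priorities are only compared, none of them can be lowered while the others are kept.
A batch sorted by priority can also be handled in $O(1)$ worst-case depth and $O(k+\log n)$ amortized work.
We make no claim of cache efficiency.

The queue gives shortest path algorithms that use $O(m+n\log n)$ work on graphs with $n$ vertices, $m$ edges and non-negative real weights.
The depth is $O(n)$ on directed graphs whose adjacency lists are sorted by weight.
On every undirected graph it is $O(n/\log^{1/2-\varepsilon}n)$, for any fixed $\varepsilon>0$.
\end{abstract}

\section{Introduction}
A Fibonacci heap~\cite{fib} decreases a priority in constant amortized time and pays a logarithm only when an element leaves the queue.
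This asymmetry gives Dijkstra's algorithm its $O(m+n\log n)$ running time on a graph with $n$ vertices and $m$ edges.
The fastest parallel priority queues do not have it.
They finish an operation in constant depth, or in depth logarithmic in the batch size, but they spend logarithmic work on every updated element.
We show that the work of a Fibonacci heap and the depth of these parallel queues can be attained together.

\subsection{SSSP}
The single-source shortest path (SSSP) problem asks for the distances from one vertex to all others in a graph with non-negative edge weights.
Driscoll et al.~\cite{relaxed} parallelize Dijkstra's algorithm with $O(m+n\log n)$ work and $O(n\log n)$ depth.
Brodal, Tr\"aff and Zaroliagis~\cite{btz} lower the depth to $O(n)$ and raise the work to $O(m\log n)$.

Sublinear depth is known with more work.
For undirected graphs, Shi and Spencer~\cite{shispencer} precompute the $\rho$ nearest vertices of each vertex, and then use $O(\frac n\rho\log n)$ depth and $O((m+n\rho)\log n)$ work.
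Radius stepping~\cite{radius} builds on the same preprocessing.
For directed graphs with real weights, Karczmarz, Nadara and Soko\l owski~\cite{kns} give work--depth tradeoffs, and Hair et al.~\cite{hair} obtain $\tilde O(n/t)$ depth with $m^{1+o(1)}+n^{1+o(1)}t^2$ work.
For polynomially bounded integer weights there are randomized algorithms with $\tilde O(m)$ work and $n^{1/2+o(1)}$ depth~\cite{caofineman,rozhon}.

These algorithms reach much smaller depth than ours, but their work bounds carry additional factors.
Berney et al.~\cite{source} list $o(n)$ depth within the work of Dijkstra's algorithm as an open problem.
We solve it for undirected graphs.
The benchmark throughout is $O(m+n\log n)$, although faster sequential algorithms are now known for sparse graphs~\cite{duan}.

\subsection{Priority Queues}
An \emph{element} is a pair $(v,p)$, where the \emph{value} $v$ identifies the element and $p$ is its \emph{priority}.
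Elements are ordered by priority, with ties broken by value.
We consider four operations.
\begin{itemize}
\item $\op{ExtractMin}$ deletes the smallest element and returns it.
\item $\op{Update}(v,p)$ inserts $(v,p)$ if $v$ is absent. Otherwise the priority of $v$ becomes the smaller of $p$ and its current priority.
\item $\op{Delete}(v)$ deletes the element with value $v$, if there is one.
\item $\op{BulkUpdate}(U)$ applies \op{Update} to each member of a \emph{batch} $U$, which is an array of elements with distinct values.
\end{itemize}

Brodal~\cite{brodal} performs each single-element operation in constant depth and $O(\log n)$ work.
Brodal, Tr\"aff and Zaroliagis~\cite{btz} process an entire batch in constant depth if it is sorted by priority, using $O(\log n)$ work per element.
The parallel bucket heap~\cite{source} fixes a maximum batch size $d$ and takes batches sorted by value.
Its PRAM theorem gives $O(1+\log d)$ amortized depth and $O(d\log\frac nd)$ amortized work for all four operations.
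Constant work per update is available at larger depth: the batch-parallel Fibonacci heap of Shi and Shun~\cite{shishun} decreases $k$ priorities in $O(k)$ amortized work and $O(\log^2n)$ depth with high probability.
Table~\ref{tab:compare} compares the deterministic bounds.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{|l|c|c|c|c|}
\hline
& \multicolumn{2}{c|}{\op{ExtractMin}} & \multicolumn{2}{c|}{\op{BulkUpdate} of $k$ elements}\\
Data structure & Depth & Work & Depth & Work\\
\hline
Fibonacci heap~\cite{fib} & $\log n$ & $\log n$ & $k$ & $k$\\
Brodal et al.~\cite{btz}, batch sorted by priority & $1$ & $\log n$ & $1$ & $k\log n$\\
Parallel bucket heap~\cite{source}, $k\le d$ & $1+\log d$ & $d\log(n/d)$ & $1+\log d$ & $d\log(n/d)$\\
\hline
Theorem~\ref{thm:main} & $1$ & $\log n$ & $1+\log k$ & $k$\\
Theorem~\ref{thm:step}, batch sorted by priority & $1$ & $\log n$ & $1$ & $k+\log n$\\
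\hline
\end{tabular}
\caption{Amortized upper bounds, up to constant factors, for a queue with at most $n$ elements. The Fibonacci heap locates elements by pointers and our queue by table lookup, whereas the bucket heap only compares values.}
\label{tab:compare}
\end{table}

\subsection{Models of Computation}
\label{sec:model}
All our algorithms are deterministic and run on a CREW PRAM.
As in~\cite{source}, we use the work--depth framework~\cite{jaja}: work counts operations and depth counts parallel steps.
Amortized bounds refer to sequences that begin with an empty queue.
An upper bound $n\ge 2$ on the size of the queue is known in advance.
Priorities are only copied and compared.
Values are integers in $\{1,\dots,N\}$ and index a constant number of initially blank tables; in SSSP, $N=n$.
Logarithms have base two.

We use the following primitives on arrays of length $k\ge2$.
Prefix sums and compaction take $O(\log k)$ depth and $O(k)$ work~\cite{jaja}, and so does selecting the element of any given rank~\cite{han}.
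Sorting takes $O(\log k)$ depth and $O(k\log k)$ work~\cite{cole}.
Records with keys in $\{1,\dots,R\}$ can be sorted stably in $O(R+\log k)$ depth and $O(k+R)$ work, by counting sequentially within blocks of $R$ records and taking prefix sums of the counts.
We call this \emph{counting sort}.

The bucket heap is also analyzed in the parallel external memory model.
Our table accesses have no locality, so the results below improve its PRAM bounds only.

\subsection{Our Contributions}
We introduce the \emph{lookahead heap}.
In the model above, it performs a \op{BulkUpdate} of any size $k$ in $O(1+\log k)$ depth and $O(k)$ work, and \op{ExtractMin} and \op{Delete} in $O(1)$ depth and $O(\log n)$ work, all amortized (Theorem~\ref{thm:main}).
Compared with the parallel bucket heap, the factor $\log\frac nd$ is gone from the work of updates, the cost of an extraction is independent of the batch size, and batches need no particular order.
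Theorem~\ref{thm:lower} shows that the bounds are jointly optimal.
It also shows that the factor $\log\frac nd$ cannot be removed if values are only compared.

The underlying structure has worst-case depth bounds, accepts batches sorted by priority in constant depth, and can deliver several smallest elements at once (Theorem~\ref{thm:step}).
With it we solve SSSP in $O(m+n\log n)$ work and $O(n)$ depth on directed graphs that have weight-sorted adjacency lists or polynomially bounded integer weights (Theorem~\ref{thm:directed}).
On undirected graphs with arbitrary non-negative real weights, we obtain the same work and $o(n)$ depth (Theorem~\ref{thm:undirected}).

The main observation is that updating other elements never moves an element closer to the front of the queue.
Only deletions do, and by one position each.
A short prefix of an old state of the queue, together with short prefixes of the later batches, therefore contains the current minimum.
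This lets a slow, work-efficient heap lag behind while a hierarchy of short lists answers the queries.

Section~\ref{sec:structure} describes the data structure and Section~\ref{sec:analysis} proves the upper and lower bounds.
Section~\ref{sec:sssp} treats shortest paths, and Section~\ref{sec:conclusion} lists open questions.

\section{Lookahead Heap}
\label{sec:structure}

\subsection{Batched Quake Heap}
The slow component is a batched version of Chan's quake heap~\cite{chan}.
The representation and the potential argument are his.
We parallelize the operations and add a search for the $s$ smallest elements.

The heap is a forest whose leaves have height $0$ and are the elements.
A node of height $h>0$ has one or two children, of height $h-1$.
Each node is labeled by the value of the smallest leaf in its subtree, and we compare nodes by comparing these leaves.
The nodes labeled $v$ form a path that starts at a leaf.
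A table stores the priority of $v$ and the highest node $\mathit{top}(v)$ of this path.
We also store an array of the roots, and the number $n_h$ of nodes of each height $h$.
Between calls we maintain
\begin{equation}
\label{eq:quake}
n_{h+1}\le \tfrac34\, n_h\qquad\text{for all }h\ge0 .
\end{equation}
Thus there are $O(n)$ nodes, and all heights are $O(\log n)$.

\begin{lemma}
\label{lem:quake}
Given a set $D$ of values, a batch $U$ and an integer $s\ge1$, one can delete $D$, apply $U$, and report the $s$ smallest elements in $O(\log^2n)$ worst-case depth and $O(|U|+(|D|+s)\log n)$ amortized work, provided that $|D|,|U|\le n$.
\end{lemma}

Here and below, the $s$ smallest members of a set with fewer than $s$ members are the whole set.

\begin{proof}
To \emph{cut} $v$ is to detach $\mathit{top}(v)$ from its parent, if it has one.
That parent has a second child carrying the parent's own label.
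This child is not the top of any path, so it is never detached by a cut.
Hence any set of values can be cut simultaneously in constant depth.
A call has five stages.

\emph{1. Delete.}
Cut every value of $D$ that is present.
For each of them, one processor walks down its path and discards the nodes, making their other children roots.
These paths lie in different trees.
The counters $n_h$ are corrected by summation.

\emph{2. Update.}
Create a leaf for each new value.
Cut each value whose priority decreases, and then lower its priority.
All ancestors of such a leaf now carry its label, so all labels remain correct.
Rebuild the array of roots by compaction, and let $R$ be its length.

\emph{3. Link.}
Group the roots by height with counting sort.
For $h=0,1,\dots$, pair up the roots of height $h$, including newly created ones, and give each pair a parent.
Each height takes constant depth.
Above the previous maximum height the number of roots to be paired halves each time, so all heights are still $O(\log n)$.
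At most one root of each height remains.
There were therefore at least $R-O(\log n)$ links.

\emph{4. Search.}
Let $F_h$ consist of the $s$ smallest nodes of height $h$.
Nodes of equal height have distinct labels, so this is well defined.
Suppose a node $x$ of height $h$ has a parent outside $F_{h+1}$.
Then $F_{h+1}$ contains $s$ nodes smaller than $x$, and each has a child with the same label, so $x\notin F_h$.
We can thus select $F_h$ from the children of $F_{h+1}$ and the root of height $h$, if any.
We do so from the greatest height downward and report $F_0$.

\emph{5. Quake.}
If~\eqref{eq:quake} fails, let $h$ be the least height at which it fails, and discard all nodes of height greater than $h$.
They are enumerated from the roots downward, with one compaction per height.
The nodes of height $h$ become roots and the tops of their paths.
This restores~\eqref{eq:quake}.
Let $Z$ be the number of nodes discarded in this stage.

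Each stage has depth $O(\log^2n)$, and the total work is $O(|U|+(|D|+s)\log n+R+Z)$.
To pay for $R+Z$, use the potential
\[
\Phi=\#\text{nodes}+2\cdot\#\text{roots}+4\cdot\#\text{nodes with exactly one child},
\]
which is initially zero.
Stages 1 and 2 raise $\Phi$ by $O(|U|+|D|\log n)$, and each link lowers it by one.
In a quake, the $n_{h+1}$ nodes of height $h+1$ have at most $n_h$ children in total.
At least $2n_{h+1}-n_h>n_h/2$ of them therefore have exactly one child.
At most $n_h$ roots are created, so the quake changes $\Phi$ by at most $-Z+2n_h-4(n_h/2)=-Z$.
A constant multiple of $\Phi$ gives the amortized bound.
\end{proof}

\subsection{Parallel Lookahead Heap}
Fix a parameter $1\le\rho\le n$; the ordinary priority queue uses $\rho=1$.
We implement a single operation.
\begin{quote}
$\op{Step}(D,U)$ deletes a set $D$ of at most $\rho$ values, applies a batch $U$ of length $k\le n$, and reports the $\rho$ smallest elements, in any order and without removing them.
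\end{quote}
The $t$-th call is \emph{round} $t$, and its arguments are $D_t$ and $U_t$.
When $\rho=1$ we also accept \emph{presorted} batches.
Such a batch is an array of $k\le n$ cells, some possibly blank, whose non-blank cells form a linked list in increasing order.

Sorting the other batches would take too much work, but a weaker order is enough.
Call a sequence \emph{roughly sorted} if, for every $r$, its $r$-th smallest element is among its first $2r$ elements.
The next proof uses the geometrically growing blocks of Frederickson and Johnson~\cite{fj}.

\begin{lemma}
\label{lem:rough}
A batch of $k\ge1$ elements can be roughly sorted in $O(1+\log k)$ depth and $O(k)$ work.
\end{lemma}
\begin{proof}
Assume $k\ge4$ and let $g=\lceil\log^2k\rceil$.
Divide the batch into $\lceil k/g\rceil$ groups of at most $g$ elements.
Split each group into blocks, where block $j\ge0$ holds the elements whose rank in the group lies in $[2^j,2^{j+1})$.
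Repeated selection, from the largest $j$ downward, does this in $O(\log^2g)=O(\log k)$ depth and $O(g)$ work per group.
Sort all $O(\lceil k/g\rceil\log g)$ blocks by their minima and concatenate them in that order.
This takes $O(\log k)$ depth and $O(k)$ work.

Let $x$ have rank $r$ in the batch.
Every block placed no later than the block of $x$ has minimum at most $x$.
If a group has $r'$ elements that are at most $x$, then its blocks with minimum at most $x$ are those with $2^j\le r'$, and they hold at most $2r'$ elements.
Summing over the groups shows that $x$ has position at most $2r$.
\end{proof}

An element $(v,p)$ of $U_b$ is stored as an \emph{entry} $(v,p,b)$, which is \emph{born} in round $b$.
A table $T$ holds the current entry of each value in the queue.
Round $t$ begins by clearing $T[v]$ for all $v\in D_t$.
Each entry of $U_t$ then writes itself into its cell of $T$ if that cell is blank or holds a larger priority.

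An entry is \emph{alive} while it is in $T$, which can be tested in constant time.
It is either never alive, or alive during a single interval that begins at its birth.
Let $Q_t$ be the set of entries in $T$ after the changes of round $t$, and let $Q_0=\emptyset$.

An \emph{$(a,s)$-list} is an array of at most $s$ distinct entries of $Q_a$ with the following property: every one of the $s$ smallest entries of $Q_a$ that is alive when the array is completed belongs to the array.
Algorithm~\ref{alg:advance} turns such a list into a shorter and more recent one.
It may be spread over many rounds, during which $T$ keeps changing.

\begin{algorithm}[t]
\small
\begin{algorithmic}[1]
\Statex \textbf{Precondition:} $a'\le a$, and round $a$ has already changed $T$
\Statex \textbf{Precondition:} $W'$ is a completed $(a',s')$-list, where $s'\ge s^*:=s+\rho(a-a')$
\Statex \textbf{Postcondition:} the result is an $(a,s)$-list
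\State $C\gets W'$
\State for all $b\in(a',a]$, add to $C$ a subset of $U_b$ that includes its $s^*$ smallest entries
\State test each entry of $C$ against $T$, and drop it if it is not alive
\State \Return the $s$ smallest remaining entries
\end{algorithmic}
\caption{$\op{Advance}(W',a',a,s)$}
\label{alg:advance}
\end{algorithm}

\begin{lemma}
\label{lem:advance}
Under its preconditions, \op{Advance} returns an $(a,s)$-list, however its steps are interleaved with later rounds.
\end{lemma}
\begin{proof}
The entries of $C$ are distinct, because those of $W'$ were born by round $a'$.
An entry that passes the test was born by round $a$ and is alive at some time after round $a$ changed $T$.
It therefore belongs to $Q_a$.

Now let $e$ be one of the $s$ smallest entries of $Q_a$, and suppose it is alive when \op{Advance} ends.
Let $b$ be its birth round and $c=\max(a',b)$, so that $e\in Q_c$.
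Consider an entry of $Q_c$ smaller than $e$.
Either its value occurs in one of $D_{c+1},\dots,D_a$, or its value still has an entry smaller than $e$ in $Q_a$.
Hence the rank of $e$ in $Q_c$ is at most $s+\rho(a-c)\le s^*$.

If $b\le a'$, then $e\in W'$, since $e$ was alive when $W'$ was completed.
If $b>a'$, then $c=b$.
Every entry of $U_b$ smaller than $e$ leaves its value with an entry smaller than $e$ in $Q_b$, whether or not it was written into $T$.
These values are distinct, so $e$ is among the $s^*$ smallest entries of $U_b$.

In both cases $e$ is placed in $C$ and passes the test.
The remaining entries form a subset of $Q_a$, so $e$ is among the $s$ smallest of them.
\end{proof}

\subsubsection{Parallel Execution Sequence}
Let $L=2^\ell$ be the least power of two with $L\ge\max(2,\log n)$.
The structure has levels $0,1,\dots,\ell+1$, with periods and sizes
\[
P_i=2^i\quad(0\le i\le\ell),\qquad P_{\ell+1}=L^2,\qquad s_i=4\rho P_i\quad(0\le i\le \ell+1).
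\]
For each positive multiple $a$ of $P_i$, level $i$ runs a \emph{job} $J_i(a)$ during rounds $a,\dots,a+P_i-1$.
The job produces an $(a,s_i)$-list $W_i(a)$, and we set $W_i(0)=\emptyset$.
Concurrent levels with geometrically growing periods also appear in~\cite{source}, and spreading a rebuild over later operations is a standard technique~\cite{overmars}.

For $i\le\ell$, define
\[
\pi_i(a)=\max\bigl\{0,\ (\lfloor a/P_{i+1}\rfloor-1)P_{i+1}\bigr\}.
\]
The list $W_{i+1}(\pi_i(a))$ is due before round $a$ begins, and $a-\pi_i(a)<2P_{i+1}$.
There are three kinds of job.

\paragraph{Levels $i<\ell$.}
The job $J_i(a)$ calls $\op{Advance}(W_{i+1}(\pi_i(a)),\pi_i(a),a,s_i)$.
It takes the first $2s_{i+1}$ entries of each batch involved, or the whole batch if it is shorter.
In a presorted batch, one processor finds these entries by following the links.

\paragraph{Level $\ell$.}
This level keeps a longer private list, so that it need not read the same batches repeatedly.
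Let $\sigma(a)=s_{\ell+1}-\rho(a-\pi_\ell(a))$ and $X(0)=\emptyset$.
Taking whole batches in \op{Advance}, the job $J_\ell(a)$ computes
\[
X(a)=\begin{cases}
\op{Advance}(W_{\ell+1}(a-L^2),\,a-L^2,\,a,\,\sigma(a))&\text{if $L^2$ divides $a$,}\\
\op{Advance}(X(a-L),\,a-L,\,a,\,\sigma(a))&\text{otherwise.}
\end{cases}
\]
Its output consists of the $s_\ell$ smallest entries of $X(a)$.

\paragraph{Level $\ell+1$.}
This level owns a quake heap and a private table $T'$.
Both represent $Q_{a-L^2}$ when $J_{\ell+1}(a)$ starts.
The job replays rounds $a-L^2+1,\dots,a$ on $T'$, one after another.
When a value is touched for the first time in this replay, it is marked, and its old entry is saved next to the request that touched it.
Compaction then gives the distinct touched values with their old and new entries, and the marks are cleared.

Let $D$ contain the touched values that had an old entry and now have either no entry or a larger priority.
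Let $U$ contain the new elements of all touched values that have one.
The job applies Lemma~\ref{lem:quake} to $D$, $U$ and $s_{\ell+1}$, after which the heap represents $Q_a$.
It outputs the entries in $T'$ of the reported values.

\paragraph{One round.}
Round $t$ does the following, for a sufficiently large constant $c_0$.
\begin{enumerate}
\item Change $T$. Store $D_t$ and $U_t$, roughly sorting $U_t$ unless it is presorted.
\item Start $J_i(t)$ at each level $i$ whose period divides $t$.
\item Run all unfinished jobs concurrently for $\lceil c_0(1+\log\rho)\rceil$ parallel steps.
\item Report the $\rho$ smallest entries of $W_0(t)$.
\end{enumerate}
A job writes only to memory belonging to its own level, so there are no write conflicts.

\section{Analysis}
\label{sec:analysis}

\subsection{PRAM Analysis}

\begin{lemma}
\label{lem:jobs}
Every job $J_i(a)$ ends by round $a+P_i-1$ and produces an $(a,s_i)$-list.
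The jobs started in the first $t$ rounds perform $O(t\rho\log n+\sum_{b\le t}|U_b|)$ work in total.
\end{lemma}
\begin{proof}
We use induction on $a$.
By the induction hypothesis, the lists read by $J_i(a)$ are correct and complete, and the previous job of level $i$ has ended.
We show that the job is correct and has depth $O(P_i(1+\log\rho))$, with an absolute constant.
It then meets its deadline if $c_0$ is large enough.

Let $i<\ell$.
Fewer than $2P_{i+1}=4P_i$ batches are involved, so $s^*\le s_i+4\rho P_i=s_{i+1}$.
The first $2s_{i+1}$ entries of a roughly sorted or presorted batch include its $s^*$ smallest.
Lemma~\ref{lem:advance} therefore applies.
The job handles $O(\rho4^i)$ entries in $O(\rho4^i)$ work and $O(1+i+\log\rho)$ depth.
Following links adds $O(2^i)$ depth, because presorted batches occur only when $\rho=1$.
The work per round is $O(\rho2^i)$, which sums to $O(\rho L)$ over these levels.

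Let $i=\ell$.
If $L^2$ divides $a$, then $\pi_\ell(a)=a-L^2$ and $s_{\ell+1}=\sigma(a)+\rho L^2$.
Otherwise $\pi_\ell(a-L)=\pi_\ell(a)$, so $\sigma(a-L)=\sigma(a)+\rho L$.
By induction and Lemma~\ref{lem:advance}, $X(a)$ is an $(a,\sigma(a))$-list in both cases.
Since $\sigma(a)>2\rho L^2\ge s_\ell$ and $X(a)\subseteq Q_a$, its $s_\ell$ smallest entries form an $(a,s_\ell)$-list.
The job handles $O(nL^2)$ cells, so its depth is $O(\log n)=O(P_\ell)$.
Its work is linear in $\rho L^2$ plus the lengths of the batches it reads.
One job starts every $L$ rounds, and each batch is read at most once in each of the two cases.
This gives the claimed work.

Let $i=\ell+1$.
The output consists of exactly the $s_{\ell+1}$ smallest entries of $Q_a$.
The replay has depth $O(L^2)$, and so does the heap call by Lemma~\ref{lem:quake}.
An update never removes a value or raises its priority.
Every value in $D$ was therefore deleted in one of the $L^2$ replayed rounds, and $|D|\le\rho L^2$.
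The amortized work is linear in $\rho L^2\log n$ plus the lengths of the replayed batches.
One job starts every $L^2$ rounds, and each batch is replayed once.
\end{proof}

\begin{theorem}
\label{thm:step}
In the model of Section~\ref{sec:model}, for any $1\le\rho\le n$ chosen in advance, \op{Step} with a batch of length $k$ takes $O(1+\log\rho+\log(k+1))$ worst-case depth and $O(k+\rho\log n)$ amortized work.
If $\rho=1$ and the batch is presorted, the worst-case depth is $O(1)$.
\end{theorem}
\begin{proof}
The job $J_0(t)$ ends in round $t$, while all of $Q_t$ is alive.
Thus $W_0(t)$ consists of the $4\rho$ smallest entries of $Q_t$, and the report is correct.
Changing $T$ and storing the arguments takes $O(1)$ depth and $O(k+\rho)$ work.
Rough sorting is bounded by Lemma~\ref{lem:rough} and is skipped for a presorted batch.
The rest of the round has depth $O(1+\log\rho)$.
Controlling the levels and forming the report take $O(\rho\log n)$ work, and Lemma~\ref{lem:jobs} bounds the work of the jobs.
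\end{proof}

The constant depth does not hide a scheduling cost.
For $\rho=1$, each level $i<\ell$ can be given its own $2^i$ processors, on which its job takes $O(2^i)$ time.
Only two other jobs run at any moment, and they can take turns.

\begin{theorem}
\label{thm:main}
There is a deterministic CREW PRAM priority queue for at most $n$ elements, with values that index a table, that has the following amortized bounds.
\begin{itemize}
\item \op{BulkUpdate} of $k\ge1$ elements in any order takes $O(1+\log k)$ depth and $O(k)$ work. In particular, \op{Update} takes $O(1)$ depth and work.
\item \op{ExtractMin} and \op{Delete} take $O(1)$ depth and $O(\log n)$ work.
\end{itemize}
\end{theorem}
\begin{proof}
Use Theorem~\ref{thm:step} with $\rho=1$, and collect the updates in a buffer.
A table gives the position of each buffered value.
A \op{BulkUpdate} of $k$ elements extends the buffer by one cell per element.
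An element whose value is already buffered applies its update to the existing cell and leaves its own cell blank.
Any other element fills its own cell and records the position.
This takes $O(1)$ depth and $O(k)$ work.

An \op{ExtractMin} or \op{Delete} first compacts the buffer into a batch $U$, clears the recorded positions, and calls $\op{Step}(\emptyset,U)$.
The values of $U$ are distinct and all belong to the queue, so $|U|\le n$.
The operation then calls $\op{Step}(\{v\},\emptyset)$, where $v$ is the reported minimum or the value to be deleted.

Suppose that the buffer held batches of sizes $k_1,\dots,k_q$, with sum $K$.
The operation takes $O(K+\log n)$ amortized work and $O(1+\log(1+K))$ depth.
Since $\log(1+K)\le\sum_j\log(1+k_j)$, we can charge $O(k_j)$ work and $O(\log(1+k_j))$ depth to the $j$-th batch.
What remains is $O(\log n)$ work and $O(1)$ depth.
\end{proof}

\subsection{Lower Bounds}
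Standard arguments show that Theorem~\ref{thm:main} is tight and that it needs more than comparisons on values.

\begin{theorem}
\label{thm:lower}
Consider deterministic CREW PRAM priority queues that only copy and compare priorities.
\begin{enumerate}
\item[(a)] No bound of Theorem~\ref{thm:main} can be lowered asymptotically while the others are kept.
\item[(b)] If values too are only copied and compared, then a queue of capacity $n+1$ needs $\Omega(d\log\frac nd)$ amortized work for a \op{BulkUpdate} of $d\le n$ elements. This holds even if batches are sorted by value.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) A \op{BulkUpdate} of $k$ elements followed by an \op{ExtractMin} finds the minimum of $k$ inputs, which takes $\Omega(k)$ work.
The same two operations compute the OR of $k$ bits, which takes $\Omega(\log k)$ CREW steps with any number of processors~\cite{cdr}.
Finally, $n$ updates followed by $n$ extractions sort, which takes $\Omega(n\log n)$ comparisons.

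(b) Insert $n$ fixed values with gaps between them.
Apply $b$ batches, each naming an arbitrary $d$ of these values, with smaller priorities in each successive batch.
Then extract until the queue is empty.

Join two occurrences of values in this input if the algorithm compared them and found them equal.
Every connected component must contain one of the $n$ initial occurrences.
Otherwise we could move all values in that component into an adjacent gap without changing any comparison, although the queue would then have to return $n+1$ elements.
The outcomes of the comparisons therefore determine which of the $\binom nd^b$ inputs was given.
Some input needs at least $b\log_3\binom nd\ge bd\log_3\frac nd$ comparisons.
There are only $O(n)$ other operations, so the claim follows as $b$ grows.
\end{proof}

\section{Shortest Paths}
\label{sec:sssp}
Let $G$ be a simple graph with $n\ge4$ vertices and $m$ edges, given by adjacency arrays.
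The weights $w$ are non-negative reals that can be added and compared at unit cost.
We write $\dist(u,v)$ for the distance from $u$ to $v$, and $\dist(v)$ for the distance from the source to $v$.

We will use \emph{radix sort}, meaning a constant number of counting sorts with $R=\lceil\sqrt n\,\rceil$.
It orders $k\le n^2$ records with polynomially bounded integer keys in $O(k+\sqrt n)$ work and $O(\sqrt n)$ depth.

\subsection{Directed Graphs}
As in~\cite{btz}, we remove the edges into a vertex from the adjacency lists when the vertex is settled.

\begin{theorem}
\label{thm:directed}
SSSP on a directed graph with non-negative weights can be solved deterministically on a CREW PRAM within each of the following bounds.
\begin{enumerate}
\item[(a)] $O(m+n\log n)$ work and $O(n\log(2+m/n))$ depth.
\item[(b)] $O(m+n\log n)$ work and $O(n)$ depth, if the adjacency arrays are sorted by weight or the weights are integers bounded by $n^{O(1)}$.
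\item[(c)] $O(m\log(2+m/n)+n\log n)$ work and $O(n)$ depth.
\end{enumerate}
\end{theorem}
\begin{proof}
Run Dijkstra's algorithm with $\rho=1$.
When $u$ is reported, settle it and call $\op{Step}(\{u\},U)$.
The batch $U$ contains $(v,\dist(u)+w(u,v))$ for every unsettled out-neighbor $v$ of $u$.

(a) Form $U$ by compaction.
By Theorem~\ref{thm:step}, a vertex of out-degree $k$ costs $O(k+\log n)$ amortized work and $O(\log(2+k))$ depth.
The total depth follows from the concavity of the logarithm.

(b) If the arrays are sorted by weight, use prefix sums to give each weight its rank among the distinct weights of its array.
Under either assumption, radix sort can now order the edges by tail, weight and head.
Link each adjacency array as a doubly linked list in this order.
Another radix sort gives every vertex an array of pointers to its incoming edges.

When $u$ is settled, unlink all its incoming edges and blank their cells.
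They lie in different lists, so this takes constant depth and constant work per edge.
After $\dist(u)$ is added to its weights, the adjacency array of $u$ is a presorted batch.
Each vertex therefore takes constant depth, and the total work is $O(m+n\log n)$.

(c) Let $\Delta=\max(1,\lceil m/n\rceil)$.
Replace each vertex of out-degree greater than $\Delta$ by a directed path of copies joined by edges of weight zero.
The first copy receives the incoming edges, and the outgoing edges are handed to the copies $\Delta$ at a time.
This preserves distances and adds at most $n$ vertices and $n$ edges.
Sorting the new arrays takes $O((m+n)\log(2+m/n))$ work and $O(\log n)$ depth.
Now apply (b).
\end{proof}

\subsection{Undirected Graphs}
Fix $0<\varepsilon<1$ and set
\[
\rho=\Bigl\lceil\min\bigl\{\sqrt{m/n+\log n},\ n^{1/3}\bigr\}\Bigr\rceil .
\]
Then $n\rho^2=O(m+n\log n)$ and $m/n\le\rho^3$.

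We follow the plan of Shi and Spencer~\cite{shispencer}, which uses the $\rho$ nearest vertices of each vertex to finish in $O(n/\rho)$ phases.
Our two tests for settling a vertex are versions of the OUT and IN criteria of Crauser et al.~\cite{crauser}, and the first uses the threshold of radius stepping~\cite{radius}.
The new point is the cost of a phase.
It must use constant work per edge and $o(\rho)$ depth on average, even though $\rho$ may be as small as $\sqrt{\log n}$.

\paragraph{Preprocessing.}
For each vertex, select its $\rho$ lightest edges, or all of them if there are fewer.
From every vertex $v$ in parallel, run the sequential Dijkstra algorithm until $\rho$ vertices are settled, relaxing only the edges selected by the vertex being settled.
With a Fibonacci heap, each search takes $O(\rho^2)$ time.
It locates heap nodes through a private table, which needs no initialization~\cite[Exercise~2.12]{ahu}.

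While fewer than $\rho$ vertices are settled, the selected edges of each settled vertex include a lightest edge from it to an unsettled vertex, if there is any such edge.
The search is therefore a valid initial part of Dijkstra's algorithm on $G$.
If the search from the source runs out of vertices, we are done.
Otherwise each vertex $v$ in the component of the source obtains a set $\Gamma(v)\ni v$ of $\rho$ nearest vertices, together with their distances from $v$.
Let $r(v)$ be the largest of these distances.
Then
\begin{equation}
\label{eq:ball}
\dist(v,x)<r(v)\quad\Longrightarrow\quad x\in\Gamma(v).
\end{equation}
Vertices in other components play no further role.

For each $v$ and each $x\in\Gamma(v)$, create a \emph{shortcut} from $x$ to $v$ of weight $\dist(x,v)$.
Group the shortcuts by tail with radix sort.
The preprocessing takes $O(m+n\rho^2)$ work and $O(\rho^2+\sqrt n)=O(n/\rho)$ depth.

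When many vertices relax their edges at once, several updates may name the same vertex.
The next lemma removes such duplicates without sorting or concurrent writes.

\begin{lemma}
\label{lem:combine}
Suppose we have $2\rho$ blank tables indexed by vertex, and at most $2\rho$ batches of total length $K$.
The batches can be combined into one, keeping the least priority of each value, in $O(K+\rho)$ work and $O(\rho^\varepsilon+\log(2+K))$ depth.
The tables are left blank.
\end{lemma}
\begin{proof}
Let $g=\lceil(2\rho)^\varepsilon\rceil$.
Divide the batches into groups of $g$, the last possibly smaller, and give each group a table.
For $j=1,\dots,g$, every element in the $j$-th batch of each group inspects its cell in the table of that group.
It writes its priority and its position there if the cell is blank or holds a larger priority.
Values within a batch are distinct, so these writes are exclusive.

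Each element then checks whether its position is the one stored.
The elements for which this holds clear their cells and are compacted into one batch per group.
Such a pass takes $O(K+\rho)$ work and $O(g+\log(K+\rho))$ depth, and $\lceil1/\varepsilon\rceil$ passes leave a single batch.
\end{proof}

\paragraph{The algorithm.}
We keep upper bounds $\delta(v)\ge\dist(v)$, initially $0$ at the source and $\infty$ elsewhere.
The unsettled vertices with finite $\delta$ are stored in two lookahead heaps with parameter $\rho$.
In $H$ the priority of $v$ is $\delta(v)$, and in $H^-$ it is $\delta(v)-r(v)$.
Two such differences can be compared using additions alone.

To \emph{settle} a set of vertices whose distances are known, we set $\delta=\dist$ on the set, mark its vertices as settled, and process them in chunks of $\rho$.
For each chunk, we relax all edges and shortcuts that lead from it to unsettled vertices.
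This gives at most $2\rho$ batches, which we combine by Lemma~\ref{lem:combine}.
We then lower $\delta$ accordingly and call \op{Step} on both heaps, with the chunk as the set $D$.

The usual invariant of Dijkstra's algorithm holds whenever such a call to settle has ended:
\begin{quote}
$(*)$ On a shortest path from the source to an unsettled vertex, the first unsettled vertex $z$ satisfies $\delta(z)=\dist(z)$.
\end{quote}
We repeat phases consisting of the following two halves, and stop as soon as $H$ is empty.
By $(*)$, every reachable vertex is then settled.

\begin{description}
\item[Forward half.]
Let $A$ be the set currently reported by $H$.
Let $\alpha=\max_{v\in A}\delta(v)$ if $|A|=\rho$, and $\alpha=\infty$ otherwise.
Choose a \emph{leader} $u\in A$ minimizing $\delta(u)+r(u)$, and let $\theta=\min\{\alpha,\delta(u)+r(u)\}$.
For every unsettled $x\in\bigcup_{v\in A}\Gamma(v)$, use Lemma~\ref{lem:combine} to compute
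\[
\eta(x)=\min\{\delta(v)+\dist(v,x): v\in A,\ x\in\Gamma(v)\}.
\]
Settle all such $x$ with $\eta(x)\le\theta$, at distance $\eta(x)$.

\item[Backward half.]
Let $\mu$ be the least priority now in $H$.
Let $Y$ consist of the vertices $y$ currently reported by $H^-$ that satisfy $\delta(y)-r(y)\le\mu$.
Settle all $y\in Y$, at distance $\min_{z\in\Gamma(y)}(\delta(z)+\dist(z,y))$.
\end{description}

\begin{lemma}
\label{lem:correct}
Both halves assign correct distances.
After a forward half, every vertex $x$ with $\dist(x)<\theta$ is settled.
\end{lemma}
\begin{proof}
Every assigned number is the length of a walk from the source, so it is at least the true distance.

In the forward half, suppose that $x$ is unsettled and $\dist(x)<\theta$.
Take $z$ as in $(*)$ on a shortest path to $x$.
Then $\delta(z)<\theta\le\alpha$, so $z\in A$.
Moreover, $\dist(z,x)<\theta-\delta(z)\le r(z)$ by the choice of the leader.
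By~\eqref{eq:ball} we have $x\in\Gamma(z)$, so $\eta(x)=\dist(x)$ and $x$ is settled correctly.
Any other vertex $x$ settled in this half satisfies $\theta\le\dist(x)\le\eta(x)\le\theta$.

In the backward half, let $y\in Y$.
If $\delta(y)=\dist(y)$, the term $z=y$ gives the correct distance.
Otherwise take $z$ as in $(*)$ on a shortest path to $y$.
Since $\delta(z)\ge\mu$,
\[
\dist(z,y)=\dist(y)-\delta(z)<\delta(y)-\mu\le r(y).
\]
The graph is undirected, so~\eqref{eq:ball} gives $z\in\Gamma(y)$, and the term of $z$ is exact.
\end{proof}

\begin{lemma}
\label{lem:phases}
There are at most $2n/\rho+1$ phases.
\end{lemma}
\begin{proof}
At most $n/\rho$ phases settle $\rho$ or more vertices.
Call a phase \emph{lean} if it settles fewer than $\rho$ vertices and is not the last phase.

Consider a lean phase with leader $u$.
If $\theta=\alpha$, all $\rho$ vertices of $A$ would be settled, so $\theta=\delta(u)+r(u)$.
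After the forward half, every $x\in\Gamma(u)$ is therefore settled and has $\dist(x)\le\theta$.
Lemma~\ref{lem:correct} gives $\mu\ge\theta$.
Also $|Y|<\rho$, so $Y$ contains every vertex of $H^-$ with priority at most $\mu$.

Suppose that $y$ is unsettled after the forward half and that some vertex $x$ lies in $\Gamma(u)\cap\Gamma(y)$.
The shortcut from $x$ to $y$ has been relaxed, so
\[
\delta(y)\le\dist(x)+r(y)\le\mu+r(y).
\]
Thus $y\in Y$, and $y$ is settled in this phase.
It follows that $\Gamma(u)$ is disjoint from $\Gamma(u')$ for the leader $u'$ of every later phase.
Each of these sets has $\rho$ vertices, so there are at most $n/\rho$ lean phases.
\end{proof}

\begin{theorem}
\label{thm:undirected}
For every fixed $0<\varepsilon<1$, SSSP on an undirected graph with non-negative real weights can be solved deterministically on a CREW PRAM in $O(m+n\log n)$ work and
\[
O\Bigl(n\big/\min\bigl\{\sqrt{m/n+\log n},\ n^{1/3}\bigr\}^{1-\varepsilon}\Bigr)
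\]
depth.
In particular, the depth is $o(n)$ and $O(n/\log^{1/2-\varepsilon}n)$ for every $m$.
\end{theorem}
\begin{proof}
Each vertex is settled at most once, so by Lemma~\ref{lem:phases} there are $O(n/\rho)$ chunks.
There are thus $O(n/\rho)$ calls to \op{Step} and to Lemma~\ref{lem:combine}.
Each edge is relaxed at most twice and each shortcut at most once, and a phase handles $O(\rho^2)$ further candidates.
The input lengths $K_j$ of the calls therefore sum to $O(m+n\rho)$.
Outside these calls and the preparation of their inputs, a phase takes $O(\rho^2)$ work and $O(\log\rho)$ depth.

By Theorem~\ref{thm:step} and Lemma~\ref{lem:combine}, the phases take $O(m+n\rho+\frac n\rho\cdot\rho\log n)$ work.
This also covers initializing the tables of Lemma~\ref{lem:combine}.
Together with the preprocessing, the work is $O(m+n\log n)$.

The $j$-th call, including the preparation of its input, has depth $O(\rho^\varepsilon+\log(2+K_j))$, where $K_j$ counts edges before those to settled vertices are dropped.
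Add empty calls if necessary, so that there are $\Theta(n/\rho)$ in all.
The mean of the $K_j$ is then $O(\rho\, m/n+\rho^2)=O(\rho^4)$.
By concavity, the total depth of the phases is $O(\frac n\rho(\rho^\varepsilon+\log\rho))=O(n/\rho^{1-\varepsilon})$.
This dominates the depth of the preprocessing.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
For values that index a table, the lookahead heap has the amortized work of a Fibonacci heap and optimal amortized depth on a CREW PRAM.
Within $O(m+n\log n)$ work, it solves SSSP in linear depth on directed graphs with weight-sorted adjacency lists, and in sublinear depth on all undirected graphs.

Three questions remain.
The first is whether $o(n)$ depth is possible within this work on arbitrary directed graphs.
The second is whether all bounds of Theorem~\ref{thm:main} can hold in the worst case.
The third is how little work an update can take in a queue that also keeps the I/O bounds of the parallel bucket heap.

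\end{document}
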